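\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tikz}
\newtheorem{thm}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{claim}{Claim}
\newcommand{\scl}{\mathrm{scl}(\tilde{E})}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}
\title{Secret Sum Computation for Gaussian Sources\\ via a Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The source nodes of a directed acyclic network without capacity constraints hold independent standard Gaussian signals. A single destination must compute their sum, and the signals on a fixed, known set of wiretapped edges must be independent of that sum. Li and Li conjectured that a weak connectivity condition decides whether this can be done. They proved that the condition is necessary, and showed by a case analysis that it is sufficient for at most two wiretapped edges. We give a short proof of sufficiency that works for any number of wiretapped edges, which establishes the conjecture. The scheme is linear, sends one real number per edge and uses no local randomness. Its coefficients are read off from a flow on a spanning tree.
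\end{abstract}

\section{Introduction}

In network coding~\cite{ahlswede2000,li2003}, intermediate nodes may process the signals they relay. This is especially useful when the receiver needs only a function of the data, such as the sum, a problem studied by Ramamoorthy and Langberg~\cite{ramamoorthy2013} and Appuswamy \textit{et al.}~\cite{appuswamy2011}, among others.

Li and Li~\cite{lili2022} introduced \emph{secret sum computation}, in which the sum must also be hidden from an eavesdropper who observes a given set of edges. The network is acyclic with one destination, the edges have unlimited capacity, and the nodes have no local randomness. For independent standard Gaussian sources, they proposed the following test. Delete the wiretapped edges, and then every edge that can no longer be reached from a source. They conjectured that a scheme exists exactly when each source is still joined to the destination by a path, with edge directions ignored. They proved necessity in general. Their main theorem~\cite[Theorem~4]{lili2022} proves sufficiency, with a linear scheme, for two wiretapped edges.

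We give a simpler proof of that theorem. The number of wiretapped edges plays no role in it, so it proves the whole conjecture. To our knowledge, the proof in~\cite{lili2022} is the only earlier one, and the conjecture was open for three or more edges. Our argument uses two standard facts: a forest in a connected graph extends to a spanning tree, and uncorrelated jointly Gaussian vectors are independent.

\subsection{Comparison with the Earlier Proof}

The proof in~\cite{lili2022} gives each node one of seven labels, recording which of the destination and the two wiretapped edges it can reach. It then modifies the network, relabels the nodes where needed, and solves a system of equations for the coefficients in each of several cases.

We keep the form of its scheme: a node adds up its inputs and divides the total among its outgoing edges, with possibly negative weights that sum to one. We also keep its use of covariances to test secrecy. The new step is to choose the covariances first. The covariances of the edge signals with the sum form a signed flow, and secrecy means that this flow vanishes on the wiretapped edges. A suitable spanning tree supplies such a flow, and the weights are then obtained by division. No labels or changes to the network are needed, and there is no system of equations to solve.

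\subsection{Other Related Works}

Undirected paths are known to govern the secret transmission of a message through a directed network whose nodes can generate random keys; see Jain~\cite{jain2004} and Renault \textit{et al.}~\cite{renault2014}. For message transmission in undirected networks, Ando \textit{et al.}~\cite{ando2026} build a secure code from flow conservation, a spanning tree and private randomness. There the transmitted symbols form a random flow. The flow that we prescribe is deterministic and consists of covariances.

Over finite fields, and with capacity constraints, secure computation of linear functions was studied by Guang \textit{et al.}~\cite{guang2022}, who protect all the sources, and by Bai \textit{et al.}~\cite{bai2025}, who protect the value of the function. The finite field version of the present problem is settled in~\cite[Theorem~1]{lili2022}.

\medskip

Section~\ref{sec:example} exhibits the flow in an example, and Section~\ref{sec:problem} gives the definitions. Section~\ref{sec:gaussian} states the conjecture and proves sufficiency. For completeness, the appendix gives a short proof of necessity.

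\section{Motivating Example}\label{sec:example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
 n/.style={circle,draw,inner sep=0pt,minimum size=6mm}]
\node[n] (s1) at (0,2) {$s_1$};
\node[n] (s2) at (2.6,2) {$s_2$};
\node[n] (s3) at (5.2,2) {$s_3$};
\node[n] (s4) at (7.8,2) {$s_4$};
\node[n] (r1) at (1.3,0.6) {$r_1$};
\node[n] (r2) at (3.9,0.6) {$r_2$};
\node[n] (r3) at (6.5,0.6) {$r_3$};
\node[n] (d) at (7.8,-1.2) {$d$};
\draw[->] (s1) -- node[left] {$1$} (r1);
\draw[->] (s2) -- node[left] {$-1$} (r1);
\draw[->] (s2) -- node[left] {$2$} (r2);
\draw[->] (s3) -- node[left] {$-2$} (r2);
\draw[->] (s3) -- node[left] {$3$} (r3);
\draw[->] (s4) -- node[left] {$-3$} (r3);
\draw[->] (s4) -- node[right] {$4$} (d);
\draw[->,dashed] (r1) -- (d);
\draw[->,dashed] (r2) -- (d);
\draw[->,dashed] (r3) -- (d);
\end{tikzpicture}
\caption{A network with three wiretapped edges (dashed). Each solid edge is marked with the covariance of its signal with the sum.}
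\label{fig:example}
\end{figure}

In Figure~\ref{fig:example}, the sources $s_1,\ldots,s_4$ hold independent standard Gaussian signals $X_1,\ldots,X_4$. For $i=1,2,3$, let node $r_i$ receive $iX_i$ from $s_i$ and $-iX_{i+1}$ from $s_{i+1}$, and pass on their total. Let $s_4$ also send $4X_4$ to $d$. The inputs of $d$ add up to
\[
(X_1-X_2)+2(X_2-X_3)+3(X_3-X_4)+4X_4=X_1+X_2+X_3+X_4 .
\]
The eavesdropper sees the first three terms on the left. Each is uncorrelated with the sum, so by joint Gaussianity they are together independent of it.

The numbers in the figure can be found by counting. Walk from every source to $d$ along the solid edges, ignoring their directions. On each edge, count $+1$ for a forward crossing and $-1$ for a backward crossing. The result is the covariance shown. A wiretapped edge is never crossed, so its covariance is zero, although its signal is nonzero and is needed for recovery. The general scheme comes from the same count on a tree.

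\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{lili2022}. A \emph{network} is a finite, weakly connected, directed acyclic graph $(V,E)$ with exactly one node $d$ that has no outgoing edge, called the \emph{destination}. We exclude the trivial case $|V|=1$. Write $N_i(v)$ and $N_o(v)$ for the sets of in-neighbors and out-neighbors of $v$. The set of \emph{sources} is $S:=\{v:N_i(v)=\emptyset\}$. The sources hold independent signals $X_s\sim N(0,1)$. We put $X_v:=0$ for $v\notin S$, and
\[
X_S:=\sum_{s\in S}X_s .
\]

The nodes act in topological order. On each edge $(v,w)$, node $v$ sends a signal $Y_{v,w}$, which is a deterministic measurable function of $X_v$ and $\{Y_{u,v}\}_{u\in N_i(v)}$. The destination outputs a measurable function $Z$ of its incoming signals. Given a set $\tilde{E}\subseteq E$ of \emph{wiretapped edges}, these functions form a \emph{secret coding scheme} if
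\[
Z=X_S \quad\text{(recovery)},\qquad\qquad
\{Y_{u,v}\}_{(u,v)\in\tilde{E}}\indep X_S \quad\text{(secrecy)}.
\]
The scheme is \emph{linear} if every signal is a single real number and all the functions are linear.

Paths, cycles, trees and connectivity refer to the underlying undirected graph unless we say ``directed''. A path may have length zero.

\section{Gaussian Source Signals}\label{sec:gaussian}

Let $R\supseteq S$ be the set of nodes that can be reached from a source by a directed path avoiding $\tilde{E}$. The \emph{secrecy closure}~\cite{lili2022} of $\tilde{E}$ is
\[
\scl:=\tilde{E}\cup\{(u,v)\in E:\,u\notin R\}.
\]
An edge outside $\scl$ has both of its ends in $R$. The connectivity condition is
\begin{equation}
\text{every source is joined to $d$ by a path in }\big(V,\,E\setminus\scl\big).
\label{eq:cond}
\end{equation}

\begin{conjecture}[Li and Li~\cite{lili2022}]\label{conj}
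A network with independent standard Gaussian sources and wiretapped edges $\tilde{E}$ admits a secret coding scheme if and only if \eqref{eq:cond} holds.
\end{conjecture}

The ``only if'' direction is~\cite[Theorem~2]{lili2022}. We reprove it in the appendix.

\begin{thm}[Converse]\label{thm:converse}
If \eqref{eq:cond} fails for a network with independent standard Gaussian sources and wiretapped edges $\tilde{E}$, then no secret coding scheme exists, linear or otherwise.
\end{thm}

The ``if'' direction is our main result. Its cases $|\tilde{E}|=1$ and $|\tilde{E}|=2$ are~\cite[Theorems~3 and~4]{lili2022}.

\begin{thm}[Any number of wiretapped edges]\label{thm:main}
If \eqref{eq:cond} holds for a network with independent standard Gaussian sources and wiretapped edges $\tilde{E}$, then a linear secret coding scheme exists.
\end{thm}

We will route one unit of flow from each source to $d$ along a tree that avoids $\tilde{E}$, and let each node divide its total input in proportion to the flows on its outgoing edges. This is impossible at a node whose outgoing flows sum to zero without all being zero. We rule out such nodes by making the tree contain an incoming edge of each of its non-source nodes.

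\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\textbf{The tree.} Let $H:=(R,\,E\setminus\scl)$. A directed path that starts at a source and avoids $\tilde{E}$ lies in $H$. So every node of $R$ is reached from a source by a directed path in $H$. By \eqref{eq:cond}, it follows that $H$ contains $d$ and is connected.

For each $v\in R\setminus S$, select one incoming edge of $v$ in $H$. The selected edges contain no cycle, since the topologically last node of a cycle would have two selected incoming edges. Extend them to a spanning tree $T$ of $H$, and root $T$ at $d$. Following selected edges backwards shows that
\begin{equation}
\text{every node of $T$ is reached from a source by a directed path in $T$.}
\label{eq:tree}
\end{equation}

\textbf{The flow.} Call the path in $T$ from a source $s$ to $d$ the \emph{route} of $s$. For $(u,v)\in E$, let
\[
g_{u,v}:=\#\{\text{routes that step from $u$ to $v$}\}-\#\{\text{routes that step from $v$ to $u$}\}.
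\]
Then $g$ vanishes outside $T$, and in particular on $\tilde{E}$. The routes that leave a node $v\neq d$ are those that enter it, together with its own route if it is a source. Hence, for $v\neq d$,
\begin{equation}
t_v:=\mathbf{1}\{v\in S\}+\sum_{u\in N_i(v)}g_{u,v}=\sum_{w\in N_o(v)}g_{v,w}.
\label{eq:flow}
\end{equation}

\begin{claim}\label{claim}
If $v\neq d$ and $t_v=0$, then $g_{v,w}=0$ for all $w\in N_o(v)$.
\end{claim}

This is clear if $v$ is not in $T$. Otherwise let $p$ be the parent of $v$ in $T$. A route can leave $v$ only by stepping to $p$.

Suppose that $p\in N_o(v)$. Then $g_{u,v}\ge0$ for all $u\in N_i(v)$. By \eqref{eq:tree}, there is a directed path in $T$ from a source $s$ to $v$. It misses $p$ by acyclicity, so it is an initial segment of the route of $s$. Thus either $v=s$, or the last edge $(u,v)$ of this path has $g_{u,v}\ge1$. Either way $t_v\ge1$, a contradiction.

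So $p\in N_i(v)$, and therefore $g_{v,w}\le0$ for all $w\in N_o(v)$. These numbers sum to $t_v=0$, so they all vanish. This proves the claim.

\medskip

\textbf{The scheme.} For every edge $(v,w)\in E$, whether or not it is in $T$, set
\[
\beta_{v,w}:=\begin{cases}
g_{v,w}/t_v & \text{if } t_v\neq0,\\
1/|N_o(v)| & \text{if } t_v=0.
\end{cases}
\]
Every $v\ne d$ has an outgoing edge. So in both cases, \eqref{eq:flow} and Claim~\ref{claim} give
\begin{equation}
\sum_{w\in N_o(v)}\beta_{v,w}=1
\qquad\text{and}\qquad
\beta_{v,w}\,t_v=g_{v,w}.
\label{eq:beta}
\end{equation}
Define a linear scheme, in topological order, by
\[
U_v:=X_v+\sum_{u\in N_i(v)}Y_{u,v},\qquad
Y_{v,w}:=\beta_{v,w}U_v,\qquad
Z:=U_d .
\]

For recovery, the definition of $U_v$ and the first identity in \eqref{eq:beta} give, respectively,
\[
\sum_{v\in V}U_v=X_S+\sum_{(u,v)\in E}Y_{u,v}
\qquad\text{and}\qquad
\sum_{v\neq d}U_v=\sum_{(v,w)\in E}Y_{v,w}.
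\]
Subtracting, we get $Z=X_S$.

For secrecy, we show by induction in topological order that $\Cov(Y_{v,w},X_S)=g_{v,w}$ on every edge $(v,w)$. If this holds on all incoming edges of $v$, then $\Cov(U_v,X_S)=t_v$ by \eqref{eq:flow}. The second identity in \eqref{eq:beta} then gives
\[
\Cov(Y_{v,w},X_S)=\beta_{v,w}\,t_v=g_{v,w}.
\]
Since $g$ vanishes on $\tilde{E}$, the vector of wiretapped signals is uncorrelated with $X_S$. Both are linear functions of the source signals, so they are jointly Gaussian, and hence independent.
\end{IEEEproof}

\medskip

Theorems~\ref{thm:converse} and~\ref{thm:main} together prove Conjecture~\ref{conj}. They also show that, in this model, a linear scheme exists whenever any scheme does.

We remark that an arbitrary spanning tree of $H$ would not do. Take sources $a,b$, the wiretapped edge $(r,d)$, and the further edges $(a,r)$, $(v,r)$, $(v,d)$, $(b,v)$, $(b,d)$. The spanning tree of $H$ that omits $(b,v)$ gives $g_{v,r}=-1$, $g_{v,d}=1$ and $t_v=0$. Our tree always contains $(b,v)$, since it is the only incoming edge of $v$.

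\appendix[Proof of Theorem~\ref{thm:converse}]

We use the symmetry of conditional independence and two of its standard properties~\cite{dawid1979}. Suppose that $A\indep B\mid M$.
\begin{itemize}
\item[(a)] If $F$ is a function of $(A,M)$, then $F\indep B\mid M$ and $A\indep B\mid(M,F)$.
\item[(b)] If also $M\indep B$, then $A\indep B$.
\end{itemize}
Both follow from the identity $\mathbf{P}(B\in\cdot\mid A,M)=\mathbf{P}(B\in\cdot\mid M)$ and the tower property.

The final contradiction below is the one in~\cite{lili2022}. In place of the d-separation argument used there, we use the observation that two parties with independent inputs remain independent given the messages they exchange. This is familiar from secret key agreement~\cite{maurer1993,ahlswede1993}.

Suppose that a secret coding scheme exists, and that the component $C$ of some source $s$ in $(V,\,E\setminus\scl)$ does not contain $d$. Fix a topological order. Let $M=(M_1,\ldots,M_m)$ list the signals on the edges with exactly one end in $C$, sorted by the order of their tails. All of these edges lie in $\scl$.

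A node outside $R$ is not a source, and all of its incoming edges lie in $\scl$. By induction in topological order, every signal on $\scl$ is therefore a function of the wiretapped signals. Secrecy and recovery now give $M\indep Z$.

Let $A:=\{X_v\}_{v\in C}$ and $B:=\{X_v\}_{v\notin C}$, which are independent. Suppose that $M_j$ is sent by a node $v\in C$. Any signal that enters $C$ at $v$ or at an earlier node is among $M_1,\ldots,M_{j-1}$. Running the nodes of $C$ in order up to $v$ thus expresses $M_j$ as a function of $(A,M_1,\ldots,M_{j-1})$. In the same way, if $M_j$ is sent from outside $C$, it is a function of $(B,M_1,\ldots,M_{j-1})$. Applying (a) for $j=1,\ldots,m$ yields $A\indep B\mid M$.

Since $d\notin C$, the output $Z$ is a function of $(B,M)$, so $A\indep Z\mid M$ by (a). Then $A\indep Z$ by (b). But $X_s$ is a coordinate of $A$, and $\Cov(X_s,Z)=\Cov(X_s,X_S)=1$, a contradiction. \hfill\IEEEQED

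\end{document}
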